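# Equilibrium Causal Models That Require Dynamics of Exponential Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic structural causal model (SCM) is often read as a description of the equilibria that a dynamical system reaches under interventions. Bongers, Blom and Mooij made this reading precise with structural dynamical causal models (SDCMs), and observed that a second-order system can share its equilibrium model with a first-order one. We ask whether an equilibrium model can ever force the dynamics to have high order. For simple linear SCMs with real-valued variables it cannot. For vector-valued variables of bounded dimension, we show that (i) there are SCMs whose stable realizations on the same graph exist, but all have order exponential in the number of variables; (ii) there are SCMs whose stable realizations exist, but all use an edge that is invisible at equilibrium; (iii) deciding whether such an edge is needed is PSPACE-hard. The lower bounds apply to nonlinear dynamics as well. They rest on a rigidity theorem for families of $4\times4$ matrices in which prescribed pairs have a sum of positive determinant.

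## 1 Introduction

Many systems with feedback are observed only after they have settled. An experimenter holds some components fixed, waits, and records the others. The outcomes of such experiments are summarized by a structural causal model (SCM), which may be cyclic and makes no reference to time [5].

Bongers, Blom and Mooij [4] connect this static description to differential equations. A structural dynamical causal model (SDCM) assigns an equation of arbitrary order to each component, and setting all derivatives to zero gives an SCM. They also consider the inverse problem of realizing a given SCM by an SDCM that settles after every constant intervention. For a class of linear SCMs they construct a first-order realization. They apply it to a chain of masses and springs, and conclude that equilibria need not identify the order of the dynamics.

In this work, we ask the complementary question.

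> Can an equilibrium model be realizable, and yet only by dynamics of high order?

The answer turns on the dimension of the variables, which the framework of [4] leaves arbitrary. If the variables of a simple linear SCM are real numbers, then first order suffices whenever any order does. If they are vectors of bounded dimension, then the required order can be exponential in their number.

**Related work.** The requirement that a simultaneous equation model remain stable when variables are held fixed goes back at least to F. M. Fisher [8]. Mooij, Janzing and Schölkopf [17] derive SCMs from differential equations with this property. The closest earlier result is the realization theorem [4, Corollary 4.23]. It uses the diagonal stabilization theorem of Locatelli and Schiavoni [14], which extends that of M. E. Fisher and Fuller [9]. Desai, Parimi and Singh [6] discuss the corresponding determinant obstruction for a market model. These realization and obstruction results concern real-valued variables and first-order dynamics.

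In control theory, the analogous task is decentralized integral control that tolerates loop failures. Gündeş and Kabuli [11] give design methods for vector-valued loops. Several stabilization problems for static controllers are NP-hard [1, 3], and the stabilizing decentralized gains can form exponentially many components [7]. Stable controllers may need high order because of the poles and zeros of a given plant [19]. Higher-order learning rules can stabilize equilibria of games that standard-order rules cannot [20]. In our problem, no part of the dynamics is prescribed and its order is unrestricted, so every obstruction has to come from the static model. To our knowledge, lower bounds of the kind proved here were not known in this setting.

**Contributions.** We construct simple linear SCMs with variables of dimension at most eight that establish the following.

1. A stable realization on the graph of the SCM can exist and require exponential order (Theorem 3.7).
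2. A stable realization can exist and require an edge that the SCM does not have (Theorem 3.8).
3. Deciding whether a stable realization on the graph of the SCM exists is PSPACE-hard (Theorem 3.9).

The lower bounds also hold, with no restriction on the graph, for smooth SDCMs that satisfy Assumption 2 of [4].

The main tool is a rigidity result (Proposition 4.3). It lets finitely many determinant inequalities simulate a Boolean formula, even though every matrix in them is free to move. Encoding computations in configuration spaces is an idea familiar from Reif [18] and Mnëv [16]. The Boolean problem that we encode is due to Gopalan, Kolaitis, Maneva and Papadimitriou [10].

**Outline.** Section 2 fixes the model classes. Section 3 defines realizations and states the main results. Section 4 gives the construction, and Section 5 discusses its limits. All proofs are in Appendix A.

## 2 Preliminaries

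### 2.1 Simple linear SCMs

A *linear SCM* $\mathcal M$ has variables $X_i\in\mathbb R^{d_i}$, indexed by a finite set $\mathcal I$, and structural equations
$$X=BX+\Gamma E .$$
Here $E$ is an exogenous random variable, and $B$ has blocks $B_{ij}$ with $B_{ii}=0$. The graph $\mathcal G(\mathcal M)$ has an edge $j\to i$ if and only if $B_{ij}\neq0$. Bidirected edges play no role in this paper. Interventions act on whole variables $X_i$.

We write $\mathbb I$ for an identity matrix, and put
$$\Delta_I(B):=\det(\mathbb I-B_{II}),\qquad I\subseteq\mathcal I .$$
The SCM is *simple* if all $\Delta_I(B)$ are nonzero. Equivalently, it has a unique solution after every perfect intervention [5]. For a directed graph $G$ on $\mathcal I$ without loops, let $\mathcal S(G)$ be the set of matrices $B$ of simple linear SCMs whose graph is contained in $G$.

### 2.2 Explicit SDCMs

An SDCM with order tuple $\mathbf n=(n_i)$ has dynamic structural equations $X_i=f_i(\overline X^{(\mathbf n)},E)$, where $\overline X^{(\mathbf n)}$ lists each $X_j$ and its derivatives up to order $n_j$. We take $E$ constant in time. The *equilibration* of the SDCM is the SCM obtained by setting all derivative arguments of $f$ to zero [4, Definition 4.9].

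**Definition 2.1 (Explicit SDCM).** An SDCM is *explicit* if, for each $i$,

- $n_i\ge1$, and $f_i$ does not involve $x_j^{(n_j)}$ for $j\ne i$;
- the $i$th equation is equivalent to $x_i^{(n_i)}=g_i(\overline x^{(\mathbf n-1)},e)$ for some function $g_i$;
- $f_i$ and $g_i$ are $C^1$ in their endogenous arguments.

Its *order* is $\max_i n_i$. It is *on* the graph $G$ if each $g_i$ involves, besides $e$, only $X_i$, its parents in $G$, and their derivatives. It is *value-coupled* if no $g_i$ involves a derivative of a variable other than $X_i$.

Value-coupled SDCMs are the smooth form of Assumption 2-$(\mathcal I\subseteq\mathcal I)$ of [4]. Explicitness excludes instantaneous feedback. Without it, the inverse problem would be trivial: with $D=d/dt$, the equations $(1+D)(X-BX-\Gamma E)=0$ always settle, but they merely pass the simultaneous equations on to the velocities.

## 3 Realizations of SCMs

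In this section, we define realizations, relate them to paths in $\mathcal S(G)$, and state the main results.

### 3.1 Realizations and their order

**Definition 3.1 (Realization).** A *realization* of a simple linear SCM $\mathcal M$ is an explicit SDCM with the following properties.

1. Its equilibration is $\mathcal M$.
2. For every value of $E$, every constant perfect intervention (including the empty one), and every initial condition of the remaining variables, the solution exists on $[0,\infty)$ and equilibrates.

A realization is *local* if it is on $\mathcal G(\mathcal M)$, or value-coupled, or both.

Realizations need not be linear. The following example is a first sign that the dimension of the variables matters.

**Example 3.2 (A planar loop).** Let $X_1,X_2\in\mathbb R^2=\mathbb C$ satisfy
$$X_1=X_2+E_1,\qquad X_2=2X_1+E_2 .$$
A linear first-order realization would have the form $X+TX'=BX+E$ with $T=\operatorname{diag}(T_1,T_2)$. Stability after fixing either variable gives $\operatorname{tr}T_1>0$ and $\operatorname{tr}T_2>0$. The inverse of the full system matrix is $-(\mathbb I-B)^{-1}T$. Its trace is $\operatorname{tr}T_1+\operatorname{tr}T_2>0$, so the full system is unstable.

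There is, however, a linear realization of order two:
$$\Big(1+\tfrac{D}{1+\mathrm i}\Big)\Big(1+\tfrac{D}{1+2\mathrm i}\Big)X_1=X_2+E_1,\qquad \Big(1+\tfrac{D}{9-3\mathrm i}\Big)X_2=2X_1+\tfrac85X_1'+E_2 .$$
With the other variable fixed, the characteristic roots are $-1-\mathrm i$ and $-1-2\mathrm i$ for $X_1$, and $-9+3\mathrm i$ for $X_2$. The full system has characteristic polynomial $s^3+11s^2+(26-24\mathrm i)s-30\mathrm i$, whose roots are the conjugates of these three numbers.

### 3.2 Realizations and deformations

The next two lemmas use standard frequency-domain arguments. The first evaluates the transfer functions of a realization along the positive real axis.

**Lemma 3.3.** *Consider a realization of $\mathcal M$. Suppose that it is on $G$, or that it is value-coupled and $G=\mathcal G(\mathcal M)$. Then there are monic matrix polynomials $P_i$ of degree $n_i$, invertible on $[0,\infty)$, and matrix polynomials $Q_{ij}$ of degree less than $n_j$, such that*
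$$B_{ij}(s):=(1+s)^{n_i-n_j}P_i(s)^{-1}Q_{ij}(s)\qquad(i\ne j)$$
*defines a continuous path $[0,\infty]\to\mathcal S(G)$ with $B(0)=B$ and $B(\infty)=0$.*

**Lemma 3.4.** *Let $p$ be a real polynomial on $\mathbb R^k$, and let $v\in\mathbb R^k$ be joined to $0$ by a path on which $p\neq0$. Then there are $n\ge1$ and a real polynomial map $N$ of degree less than $n$ such that $N(0)=v$ and*
$$p\big(N(s)/(1+s)^n\big)\ne0\quad\text{whenever }\operatorname{Re}s\ge0 .$$

**Proposition 3.5.** *A simple linear SCM has a realization on $G$ if and only if $B$ is joined to $0$ by a path in $\mathcal S(G)$. In that case, it has a linear realization on $G$.*

Since $\Delta_I(0)=1$, every realizable SCM has $\Delta_I(B)>0$ for all $I$. If all $d_i=1$, then [4, Corollary 4.23] states that this condition yields a realization $X=BX-\Lambda X'+\Gamma E$ with $\Lambda$ diagonal. This answers our question for real-valued variables.

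**Corollary 3.6.** *If a simple linear SCM with real-valued variables has any realization, then it has a linear first-order realization on its own graph.*

### 3.3 Main results

Proposition 3.5 says nothing about the shape of $\mathcal S(G)$. Our main results show that its positive part can be disconnected, and that every path to $0$ may have to perform a long computation.

**Theorem 3.7 (Exponential order).** *There is a constant $C$ such that for every $m\ge1$ there is a simple linear SCM with at most $Cm$ variables, each of dimension at most eight, with the following properties.*

1. *It has a linear value-coupled realization on its own graph.*
2. *Every local realization has order at least $2^m/120$.*

**Theorem 3.8 (Hidden edges).** *There is a simple linear SCM with variables of dimension at most eight that has a linear realization, but no local realization of any order.*

All $\Delta_I(B)$ are positive for this SCM. In each of its realizations, some variable responds to a variable that is not its parent at equilibrium.

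**Theorem 3.9 (Complexity).** *For simple linear SCMs with rational coefficients, each of the following problems is PSPACE-hard:*

1. *Does the SCM have a realization on its own graph?*
2. *Does it have a value-coupled realization?*

*This holds even for SCMs that are known to have a realization and whose variables have dimension at most eight. The first problem is decidable in exponential time.*

For real-valued variables, both problems amount to checking signs of principal minors, and so lie in coNP.

The SCMs in all three theorems become acyclic after an intervention on a single variable. If one is interested only in realizations on the graph of the SCM, and omits the claims about value-coupling, then all variables can be taken in $\mathbb R^4$.

## 4 Encoding a formula in an SCM

In this section, we construct the SCMs of the main theorems. A path in $\mathcal S(G)$ may change every coefficient, so there are no fixed obstacles from which to build a maze. Section 4.1 therefore constructs a family of matrices that hold one another in place. Section 4.2 joins one such family for each clause of a formula. Section 4.3 turns the result into an SCM.

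### 4.1 Linkages

Let $\mathbb M=\mathbb R^{4\times4}$ with the operator norm, and let $y^\circ=(2,2,2)$.

A *track* $c$ consists of an affine map $\mathbb R^3\to\mathbb M$, also written $c$, and a *tail* $w=(w_1,w_2,w_3,w_4)\in\mathbb M^3\times\mathbb R\mathbb I$. Its *exit path* is the polygonal path through $c(y^\circ),w_1,w_2,w_3,w_4$. Tracks form a finite-dimensional vector space $\mathcal V$, and exit paths depend linearly on tracks.

**Lemma 4.1.** *If an affine map $c$ has $\det c(y^\circ)>0$, then there is a tail $w$ such that the determinant is positive along the exit paths of both $(c,w)$ and $(c,-w)$.*

For a nonempty compact set $F\subset\mathbb R^3$, let
$$\mathcal C_F:=\{c\in\mathcal V:\ \det c>0\text{ on }F\text{ and along the exit path of }c\}.$$
This is a nonempty open cone.

We single out twenty tracks with zero tail: the constant $u=\mathbb I$, the maps $u_k(z)=z_k\mathbb I$ for $k=1,2,3$, and the sixteen constant matrix units. Fix a Euclidean norm on $\mathcal V$ whose closed unit ball $\mathbb B$ contains them. A *$\delta$-sample* is a finite set $A\subset\mathbb B$ that contains these twenty tracks and comes within distance $\delta^2$ of every point of $\mathbb B$.

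**Definition 4.2 (Linkage).** Given $F$ and $A$, distinct $a,b\in A$ are *linked* if $a+b\in\mathcal C_F$. A configuration $(Z_a)_{a\in A}$ of matrices in $\mathbb M$ is *admissible* if $\det(Z_a+Z_b)>0$ for all linked pairs. It is *$\eta$-standard at* $y\in\mathbb R^3$ if there are $U,V\in\mathbb M$ with $\det(UV)>0$ such that
$$Z_a=U\big(a(y)+e_a\big)V,\qquad\|e_a\|\le\eta\qquad\text{for all }a\in A .$$

The configuration $Z_a=a(y)$ is admissible for every $y\in F$. The next result says that, away from $y^\circ$, an admissible configuration cannot drift away from this family, up to the factors $U$ and $V$.

**Proposition 4.3 (Rigidity).** *Fix $F$. For all sufficiently small $\delta>0$ and every $\delta$-sample, the following holds. If an admissible configuration is $\delta$-standard at $y\in[-1,\frac32]^3$, then $\operatorname{dist}(y,F)\le\frac1{100}$, and the configuration is $\frac\delta2$-standard at some point.*

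### 4.2 The linkage of a formula

Let $\varphi$ be a 3-CNF formula. A *walk* is a sequence of satisfying assignments in which each step flips one variable. Deciding whether two given satisfying assignments are joined by a walk is PSPACE-complete [10].

We first normalize such an instance.

1. Negate variables so that the target is the all-ones assignment $\mathbf 1$.
2. Add two variables $\beta_*,\beta_{**}$, set to $1$ at both endpoints. Add a clause $\beta_*\vee\beta_{**}\vee\beta_j$ for each old variable $\beta_j$. Every other variable now shares a clause with $\beta_*$.
3. Delete tautologies. Replace a short clause $K$ by $(K\vee\beta)\wedge(K\vee\neg\beta)$, with $\beta$ not in $K$, until every clause has three distinct variables.

The size grows by a constant factor. Old walks lift to new walks, and new walks project to old ones without additional flips. We denote the starting assignment by $\sigma$.

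Each clause $K$ excludes one vertex $v\neq(1,1,1)$ of the cube $[0,1]^3$. Let $F_K$ be the union of the edges of the cube that do not contain $v$ and the segment from $(1,1,1)$ to $y^\circ$. Only seven such sets occur.

Fix $\delta\le10^{-3}$ so small that, for all seven sets, Proposition 4.3 applies and every $\delta$-sample has a linked pair. Fix a $\delta$-sample $A$ with rational entries. Fix an integer $R$ that bounds the norms of all tracks in $A$ on $[0,2]^3$ and along their exit paths. **None of these choices depends on $\varphi$.**

Take one copy of $A$ for each clause $K$, linked according to $F_K$. Identify all copies of $u$. If the $k$th variable of $K$ is $\beta_j$, call the corresponding copy of $u_k$ by the name $u^j$, and identify all copies with the same name. Call the resulting elements *leaves*. Two leaves are linked if they are linked in some clause, and admissibility is defined as before.

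For a real vector $y$ indexed by the variables, let $y_K$ be its restriction to the clause $K$. Assigning $a(y_K)$ to the copy of $a$ in $K$ respects the identifications, and defines a configuration $Z^y$. It is admissible if $y_K\in F_K$ for all $K$. In particular, $Z^\sigma$ is admissible.

If $Z_u$ is invertible, the *readouts* of a configuration $Z$ are
$$\theta_j(Z):=\tfrac14\operatorname{tr}\big(Z_u^{-1}Z_{u^j}\big).$$
Thus $\theta(Z^y)=y$. A *rounding* of $\theta$ replaces entries below $\frac12$ by $0$, entries above $\frac12$ by $1$, and entries equal to $\frac12$ by either value.

**Proposition 4.4 (Motions of the linkage).**

1. *If a walk joins $\sigma$ to $\mathbf 1$, then a path of admissible configurations with norms at most $R$ joins $Z^\sigma$ to a configuration of real multiples of $\mathbb I$.*
2. *Let $Z(s)$, $s\in[0,\infty]$, be a continuous path of admissible configurations from $Z^\sigma$ to one in which all matrices are equal. Then there is $s_1<\infty$ such that the readouts are defined on $[0,s_1]$, all their roundings on this interval satisfy $\varphi$, and all readouts exceed $1$ at $s_1$.*

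### 4.3 The SCM of a formula

Order the leaves, and let $d$ be their number. Add a *hub* $0$ with variable $X_0\in\mathbb R^4$. Give each leaf $a$ one variable $(X_a,Y_a)\in\mathbb R^4\times\mathbb R^4$. For a family $M=(M_a)$ in $\mathbb M$, let $B[M]$ be the matrix of the SCM
$$X_0=\sum_aX_a+E_0,\qquad X_a=M_a\Big(X_0+\sum_{\substack{b<a\\ b\text{ not linked to }a}}X_b\Big)+E_a,\qquad Y_a=\tilde E_a. \tag{1}$$
The coordinates $Y_a$ are needed only to obtain value-coupled realizations.

Let $\varepsilon=1/(20Rd)$. We define $\mathcal M_{\varphi,\sigma}$ by (1) with
$$M_a=\tfrac12\mathbb I-\varepsilon Z_a \tag{2}$$
and $Z=Z^\sigma$. It can be computed from $\varphi$ and $\sigma$ in polynomial time.

**Lemma 4.5.** *Let $M$ be given by (2), with all $\|Z_a\|\le R$. For linked leaves $a,b$,*
$$\Delta_{\{0,a,b\}}(B[M])=\varepsilon^4\det(Z_a+Z_b).$$
*All other $\Delta_I(B[M])$ are nonzero.*

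In particular, $\mathcal M_{\varphi,\sigma}$ is simple. The main theorems follow from the next proposition by choosing the formula.

**Proposition 4.6.**

1. *The SCM $\mathcal M_{\varphi,\sigma}$ always has a linear realization.*
2. *If a walk joins $\sigma$ to $\mathbf 1$, then it has a linear value-coupled realization on its own graph.*
3. *If it has a local realization of order $n$, then some walk from $\sigma$ to $\mathbf 1$ flips each variable at most $60n$ times.*

## 5 Discussion

The matrix $B$ is determined by equilibrium responses to interventions. Our results therefore concern what such responses imply about a system that always settles. For real-valued variables, a simple linear equilibrium model never rules out first-order dynamics on its own graph. For vector-valued variables, it can force the dynamics to have either exponential order or an edge that no equilibrium displays. It can also force such an edge outright.

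The constant $C$ comes from a compactness argument and is not explicit. The models are worst cases, and we make no claim that they are typical of applications.

Three questions remain open here. We do not know whether the statements for the graph of the SCM hold in dimension two or three. We do not know whether exponential order can be forced when couplings to derivatives are allowed between all pairs of variables. Finally, we have not shown that the first problem of Theorem 3.9 lies in PSPACE, or that the second is decidable.

## Appendix A: Proofs

### A.1 Realizations and deformations

**Proof of Lemma 3.3.** Fix a value of $E$, and let $x^*$ be the solution of $\mathcal M$. The state with values $x^*$ and zero derivatives is a rest point. The linearization there has the form
$$P_i(D)\xi_i=\sum_{j\ne i}Q_{ij}(D)\xi_j,$$
with $P_i$ monic of degree $n_i$ and $\deg Q_{ij}<n_j$.

Substitute $x_i^{(n_i)}=g_i$ into $x_i=f_i$, set the remaining derivatives to zero, and differentiate the resulting identity at $x^*$. Write $C_i=\partial f_i/\partial x_i^{(n_i)}$. Since the equilibration is $\mathcal M$, we obtain
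$$\mathbb I=-C_iP_i(0),\qquad 0=B_{ij}+C_iQ_{ij}(0).$$
Hence $P_i(0)$ is invertible and $B(0)=B$. If the realization is on $G$, then $Q_{ij}=0$ off the edges of $G$. If it is value-coupled, then $Q_{ij}$ is the constant $P_i(0)B_{ij}$, which vanishes off the edges of $\mathcal G(\mathcal M)$.

Fix the variables outside $I$ at their values in $x^*$. By simplicity and [4, Proposition 4.3 and Theorems 4.11 and 4.18], every solution of the remaining system converges to the rest point.

We use the following consequence of the center-stable manifold theorem [13]. If a $C^1$ self-map of $\mathbb R^k$ has everywhere invertible derivative, then the points attracted to a fixed point with an eigenvalue of modulus greater than one form a null set. Applied to the time-one map, this shows that the linearization has no eigenvalue with positive real part.

Consequently, $\chi_I(s):=\det\big(\operatorname{diag}(P_i(s))-Q(s)\big)_{II}$ is nonzero for $s>0$, since a kernel vector $v$ would give a solution $e^{st}v$. Taking $I=\{i\}$ shows that $P_i(s)$ is invertible. The factors $(1+s)^{n_i-n_j}$ amount to a block-diagonal similarity, so
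$$\Delta_I(B(s))=\chi_I(s)\Big/\prod_{i\in I}\det P_i(s)\ne0 .$$
Finally, the degree bounds give $B(s)=O(1/s)$. ∎

**Proof of Lemma 3.4.** By Weierstrass approximation, there is a polynomial path $\pi$ with $\pi(0)=0$, $\pi(1)=v$ and $p\circ\pi\neq0$ on $[0,1]$. Then $p\circ\pi$ has no zero in some complex neighborhood $\Omega$ of $[0,1]$.

For $0<\alpha<1$ and $\operatorname{Re}s\ge0$, the function $h_0(s)=1/(1+s^\alpha)$ is within $\alpha\pi/2$ of $1/(1+|s|^\alpha)\in[0,1]$. For small $\alpha$, its values therefore lie in a compact subset of $\Omega$. Also $h_0(0)=1$ and $h_0(\infty)=0$.

In the variable $\omega=(1-s)/(1+s)$, the function $h_0$ is continuous on the closed unit disc, holomorphic inside, and real on the real axis. It is thus a uniform limit of real polynomials in $\omega$. A small affine correction restores the values at $\omega=\pm1$. We obtain a real polynomial $h$ in $(1+s)^{-1}$, without constant term, such that $h=1$ at $s=0$ and $h\in\Omega$ for $\operatorname{Re}s\ge0$. The composition $\pi\circ h$ has the required form. ∎

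**Proof of Proposition 3.5.** Necessity is Lemma 3.3. For sufficiency, apply Lemma 3.4 to $\prod_I\Delta_I$ on the space of matrices supported on $G$. Consider the SDCM
$$X=X-(1+D)^nX+N(D)X+\Gamma E .$$
It is explicit, it is on $G$, and its equilibration is $\mathcal M$. With the variables outside $I$ fixed, its characteristic polynomial is a power of $1+s$ times $\Delta_I\big(N(s)/(1+s)^n\big)$. This has no root with $\operatorname{Re}s\geq0$. The forcing is constant, so all solutions equilibrate. ∎

### A.2 Rigidity

Fix $J\in SO(4)$ with $J^2=-\mathbb I$.

**Proof of Lemma 4.1.** Put $w_1=c(y^\circ)J$. Both segments from $c(y^\circ)$ to $\pm w_1$ consist of invertible matrices.

Write $w_1=SO$ with $S$ positive definite and $O\in SO(4)$. Put $w_2=O$. Let $w_3$ be a square root of $O$ with rotation angles in $[-\pi/2,\pi/2]$, and put $w_4=\mathbb I$. Neither $S$ nor $w_3$ has a negative eigenvalue, so the remaining three segments consist of invertible matrices too. The same is true of their negatives. The determinant stays positive by continuity. ∎

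For the next two lemmas, fix $y\neq y^\circ$. We use $(c(y),\partial_1c,\partial_2c,\partial_3c,w)$ as coordinates on $\mathcal V$. For nonzero $\ell,r\in\mathbb R^4$, put
$$\mathcal W_{\ell r}:=\{\ell p^\top+qr^\top:p,q\in\mathbb R^4\},$$
$$\mathcal V_{\ell r}:=\{c:\ c(y)r=0,\ \ \ell^\top c(y)=0,\ \ \ell^\top(\partial_kc)r=0\text{ for }k=1,2,3\}.$$
In the trace inner product, these conditions say that $c(y)\perp\mathcal W_{\ell r}$ and $\partial_kc\perp\ell r^\top$.

Let $\mathfrak g$ be the space of linear maps $\mathcal V\to\mathbb M$ of the form
$$c\longmapsto Uc(y)+c(y)V+\sum_kv_k\,\partial_kc,\qquad U,V\in\mathbb M,\ v\in\mathbb R^3 .$$
Three pairs $(\ell_k,r_k)$ are in *general position* if the $\ell_k$ are linearly independent and so are the $r_k$.

Part (b) below contains an infinitesimal form of the description of rank-one preservers [15]. Part (c) is a prolongation argument of the kind used for Liouville's theorem [12].

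**Lemma A.1.**

(a) *For three pairs in general position, $\bigcap_k\mathcal W_{\ell_kr_k}=0$ and $\sum_k\mathcal V_{\ell_kr_k}=\mathcal V$.*

(b) *A linear map $\psi:\mathcal V\to\mathbb M$ lies in $\mathfrak g$ if and only if $\ell^\top\psi(c)r=0$ for all $\ell,r$ and all $c\in\mathcal V_{\ell r}$.*

(c) *Let $\xi$ be a smooth odd map from an open ball about $0\in\mathcal V$ to $\mathbb M$. If its derivative lies in $\mathfrak g$ everywhere, then $\xi$ is the restriction of an element of $\mathfrak g$.*

*Proof.* (a) After changing bases on both sides, $\mathcal W_{\ell_kr_k}$ consists of the matrices supported on row $k$ and column $k$. No entry belongs to all three supports. The second claim follows by taking orthogonal complements in each coordinate.

(b) Necessity is immediate. For sufficiency, note that pure tails lie in every $\mathcal V_{\ell r}$, so $\psi$ vanishes on them. Write
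$$\psi(c)=\psi_0(c(y))+\sum_{k=1}^3\psi_k(\partial_kc).$$
The hypothesis says that the adjoints satisfy $\psi_0^*(\ell r^\top)\in\mathcal W_{\ell r}$, and $\psi_k^*(\ell r^\top)\in\mathbb R\,\ell r^\top$ for $k\ge1$.

For $k\geq1$, every rank-one matrix is thus an eigenvector of $\psi_k^*$. The eigenvalue is continuous on the connected set of rank-one matrices and takes finitely many values. It is therefore constant, and $\psi_k$ is a scalar $v_k$.

For $k=0$, multilinearity gives a bilinear form $\Phi$ on $\mathbb M\times\mathbb M$ with
$$\Phi(\ell p^\top,qr^\top)=p^\top\psi_0^*(\ell r^\top)\,q .$$
It vanishes when $p\perp\ell$ and $q\perp r$. Traceless rank-one matrices span the traceless matrices, so $\Phi$ vanishes whenever both arguments are traceless. Hence, for some $U$ and $V$,
$$\Phi(S,T)=\operatorname{tr}(U^\top S)\operatorname{tr}T+\operatorname{tr}S\operatorname{tr}(V^\top T).$$
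This means that $\psi_0^*(S)=U^\top S+SV^\top$, and so $\psi_0(S)=US+SV$.

(c) The third derivative of $\xi$ at any point is a symmetric trilinear map $\Psi$ with $\Psi(c,c',\cdot)\in\mathfrak g$. The space $\mathcal V$ is spanned by tracks of three kinds:

- pure tails, which $\mathfrak g$ maps to $0$;
- constants $\ell r^\top$, which $\mathfrak g$ maps into $\mathcal W_{\ell r}$;
- maps $z\mapsto(z_k-y_k)S$ with $S$ invertible, which $\mathfrak g$ maps into $\mathbb RS$.

By symmetry, the value of $\Psi$ on three such tracks lies in all three corresponding spaces. For generic tracks of any given kinds, this intersection is zero. For three constants this is (a). Moreover, $\mathcal W_{\ell r}\cap\mathbb RS=0$ because matrices in $\mathcal W_{\ell r}$ have rank at most two, and $\mathbb RS\cap\mathbb RS'=0$ for generic $S,S'$.

Continuity and trilinearity give $\Psi=0$. Thus $\xi$ is a polynomial of degree at most two. Being odd, it is linear and equals its derivative. ∎

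For unit vectors $\ell,r$ and $c\in\mathcal V_{\ell r}$, we have $\operatorname{adj}c(y)=\kappa(c)\,r\ell^\top$ for a real number $\kappa(c)$. It follows that $\det c$ and its gradient vanish at $y$. Let $\mathcal T_{\ell r}$ consist of those $c\in\mathcal V_{\ell r}$ for which

- $\kappa(c)>0$;
- the Hessian of $\det c$ at $y$ is positive definite;
- $\det c>0$ on $F\setminus\{y\}$ and along the exit path.

**Lemma A.2.** *The set $\mathcal T_{\ell r}$ is a nonempty relatively open cone in $\mathcal V_{\ell r}$, and $-\mathcal T_{\ell r}=\mathcal T_{-\ell,r}$. A linear functional that is nonnegative on $\mathcal T_{\ell r}$ vanishes on $\mathcal V_{\ell r}$.*

*Proof.* Under a small perturbation within $\mathcal V_{\ell r}$, the Hessian condition preserves positivity on a fixed punctured neighborhood of $y$. Compactness preserves it elsewhere. This proves openness. Negating a $4\times4$ matrix preserves its determinant and negates its adjugate, which gives the identity.

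Rotations on the left and right reduce the construction of the affine maps below to the case $\ell=r=e_1$. Put
$$c^*(z)=\begin{pmatrix}0&-(z-y)^\top\\ z-y&\mathbb I_3\end{pmatrix},\qquad\text{so that}\qquad\det c^*(z)=|z-y|^2 .$$
Let $S,S'$ range over the four matrices $\operatorname{diag}(1,\pm1,\pm1,\pm1)$ of determinant one. These four matrices sum to $4e_1e_1^\top$, so the sixteen maps $Sc^*S'$ sum to zero. Give each map two opposite tails from Lemma 4.1. This produces thirty-two elements of $\mathcal T_{\ell r}$ with sum zero.

A functional that is nonnegative on $\mathcal T_{\ell r}$ vanishes at each of them. It then has a local minimum in $\mathcal V_{\ell r}$, and so is zero there. ∎

**Proof of Proposition 4.3.** Suppose that there are counterexamples with $\delta_\nu\to0$, samples $A_\nu$, configurations $Z^\nu$ and points $y_\nu\to y\in[-1,\frac32]^3$. Removing the factors $U,V$ preserves admissibility. We may therefore write
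$$Z^\nu_a=a(y_\nu)+\delta_\nu\xi_\nu(a),\qquad\|\xi_\nu(a)\|\le1 .$$
For $a\in\mathbb B$, let $\hat a$ be a nearest point of $A_\nu$, with ties broken in a fixed order. Extend $\xi_\nu$ to $\mathbb B$ by $\xi_\nu(a)=\xi_\nu(\hat a)$. We show that both conclusions of the proposition hold along a subsequence.

*Step 1: the limit $y$ lies in $F$.* Otherwise, replace the upper left entry of $c^*$ by $-\gamma$, where $0<\gamma<\operatorname{dist}(y,F\cup\{y^\circ\})^2$. The determinant becomes $|z-y|^2-\gamma$. Adding a tail and rescaling gives $c\in\mathcal C_F\cap\mathbb B$ with $\det c(y)<0$. For large $\nu$, the points $\hat c$ and $\hat0$ are linked, while $Z^\nu_{\hat c}+Z^\nu_{\hat0}\to c(y)$. This contradicts admissibility.

*Step 2: the linearized inequalities.* Let $\Theta_\nu$ be the linear map on $\mathcal V$ that keeps tails and sends $c$ to $z\mapsto c(z-y_\nu+y)$. It tends to the identity. For $c\in\mathcal T_{\ell r}$, put
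$$c^\nu:=\Theta_\nu c+\delta_\nu^{3/2}\,\ell r^\top ,$$
where the last term is a constant track with zero tail. We claim that
$$\ell^\top\big(\xi_\nu(a)+\xi_\nu(b)\big)r\ge-o(1)\quad\text{if }a,b\in\mathbb B,\ \ a+b=c^\nu,\ \ |a-b|>2\delta_\nu^2, \tag{3}$$
uniformly in $a,b$ and for $c$ in a compact subset of $\mathcal T_{\ell r}$.

Indeed, $\hat a\ne\hat b$, and $\hat a+\hat b=c^\nu+O(\delta_\nu^2)$. On a small fixed neighborhood of $y$, we have $\det\Theta_\nu c\ge0$ and $r^\top\operatorname{adj}(\Theta_\nu c)\,\ell\ge\kappa_0>0$. On this neighborhood, the formula for a rank-one update gives
$$\det(\hat a+\hat b)\ge\kappa_0\delta_\nu^{3/2}-O(\delta_\nu^2)>0 .$$
On the rest of $F$ and along the exit path, positivity follows from $\hat a+\hat b\to c$. Hence $\hat a$ and $\hat b$ are linked, and
$$0<\det(Z^\nu_{\hat a}+Z^\nu_{\hat b})=\delta_\nu\,\kappa(c)\,\ell^\top\big(\xi_\nu(a)+\xi_\nu(b)\big)r+O(\delta_\nu^{3/2}).$$
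This proves (3).

*Step 3: weak limits lie in $\mathfrak g$.* Pass to a subsequence along which $\xi_\nu\to\xi$ weak-$*$ in $L^\infty(\mathbb B)$. Integrate (3) against nonnegative test functions and use $c^\nu\to c$. For each $c\in\mathcal T_{\ell r}$, we obtain
$$\ell^\top\big(\xi(a)+\xi(c-a)\big)r\ge0\quad\text{for almost every }a\in\mathbb B\cap(c-\mathbb B).$$
The convolution $\tilde\xi$ of $\xi$ with an even nonnegative mollifier satisfies this inequality whenever $a$ and $c-a$ lie in a slightly smaller open ball.

Replace $c$ by $\lambda c$ and let $\lambda\downarrow0$. This gives $\ell^\top(\tilde\xi(a)+\tilde\xi(-a))r\ge0$ for all unit $\ell,r$, so $\tilde\xi$ is odd. The inequality now reads
$$\ell^\top\big(\tilde\xi(a)-\tilde\xi(a-\lambda c)\big)r\ge0 .$$
Dividing by $\lambda$ shows that the derivative $\psi$ of $\tilde\xi$ at $a$ satisfies $\ell^\top\psi(c)r\ge0$ on $\mathcal T_{\ell r}$. Lemmas A.2 and A.1(b) give $\psi\in\mathfrak g$. Lemma A.1(c) then gives $\tilde\xi\in\mathfrak g$. Since $\mathfrak g$ is finite-dimensional, shrinking the mollifier shows that $\xi$ agrees almost everywhere with an element of $\mathfrak g$. We use this representative from now on.

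*Step 4: the convergence is uniform.* Put $\eta_\nu=\xi_\nu-\xi$. These functions are uniformly bounded and tend weak-$*$ to zero. By Lemma A.1(b), they also satisfy (3).

Suppose that they do not tend to zero uniformly. Along a subsequence, there are $a_\nu\to a$ in $\mathbb B$, unit vectors $\ell,r$ and $\gamma>0$ such that the functions $h_\nu:=\ell^\top\eta_\nu r$ satisfy $h_\nu(a_\nu)\to-\gamma$. We show that this error spreads to a whole ball.

Choose three pairs of unit vectors $(\ell_k,r_k)$ in general position. Take them so close to $(\ell,r)$ that $|\ell_k^\top\eta_\nu r_k-h_\nu|\le\gamma/8$ everywhere, for all $\nu$.

There is $\bar c_1\in\mathcal T_{\ell_1r_1}$ such that $\bar c_1-a$ is interior to $\mathbb B$ and differs from $0$ and $a$. If $a$ is interior, any sufficiently small element will do. If $|a|=1$, then by Lemma A.1(a) we can number the pairs so that $a$ is not orthogonal to $\mathcal V_{\ell_1r_1}$. By Lemma A.2, some element of $\mathcal T_{\ell_1r_1}$ has positive inner product with $a$, and a small multiple of it will do.

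Choose much smaller $\bar c_2\in\mathcal T_{\ell_2r_2}$ and $\bar c_3\in\mathcal T_{\ell_3r_3}$. Let $O_k\subset\mathcal T_{\ell_kr_k}$ be a sufficiently small closed ball about $\bar c_k$ in $\mathcal V_{\ell_kr_k}$. For $c_k\in O_k$, put
$$b_1=c_1^\nu-a_\nu,\qquad b_2=-c_2^\nu-b_1,\qquad b_3=c_3^\nu-b_2 .$$
For large $\nu$, these points lie in $\mathbb B$. Consecutive terms of $a_\nu,b_1,b_2,b_3$ stay a positive distance apart.

Apply (3) to the three consecutive pairs, using $-c_2\in\mathcal T_{-\ell_2,r_2}$ for the middle one. We get
$$\begin{aligned}h_\nu(a_\nu)+h_\nu(b_1)&\ge-\gamma/4-o(1),\\ -h_\nu(b_1)-h_\nu(b_2)&\ge-\gamma/4-o(1),\\ h_\nu(b_2)+h_\nu(b_3)&\ge-\gamma/4-o(1).\end{aligned}$$
Adding these gives $h_\nu(b_3)\ge\gamma/4-o(1)$, uniformly in the $c_k$.

By Lemma A.1(a), the set $O_1+O_2+O_3$ has nonempty interior in $\mathcal V$. The points $b_3$ form its image under an affine map that tends to translation by $-a$. They therefore cover a fixed open ball for all large $\nu$. This contradicts the weak-$*$ convergence of $h_\nu$ to zero.

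*Step 5: conclusion.* Let $U,V,v$ represent $\xi\in\mathfrak g$. By Step 4, uniformly over $a\in A_\nu$,
$$Z_a^\nu=(\mathbb I+\delta_\nu U)\big(a(y_\nu+\delta_\nu v)+o(\delta_\nu)\big)(\mathbb I+\delta_\nu V).$$
Thus $Z^\nu$ is $\frac{\delta_\nu}2$-standard for large $\nu$. By Step 1, also $\operatorname{dist}(y_\nu,F)\to0$. This contradicts the choice of the counterexamples. ∎

### A.3 The encoding

**Proof of Proposition 4.4.** (1) Move $y$ along the cube edges of the walk, and then along the segment from $\mathbf 1$ to $2\cdot\mathbf 1$. Throughout, $y_K\in F_K$ for every clause, so $Z^y$ is admissible. Next, move all leaves simultaneously along their exit paths. Identified leaves have the same exit path. Linked pairs keep a positive determinant by the definition of $\mathcal C_{F_K}$. Every exit path ends in $\mathbb R\mathbb I$.

(2) Suppose that the configuration of a clause is $\delta$-standard at $y$. Then its $k$th readout is
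$$\tfrac14\operatorname{tr}\big((\mathbb I+e_u)^{-1}(y_k\mathbb I+e_{u_k})\big),$$
which differs from $y_k$ by at most $2\delta(1+|y_k|)$.

Call $s$ *good* if the configuration of every clause is $\frac\delta2$-standard at some point and all readouts lie in $[-\frac12,\frac54]$. At a good $s$, each such point $y$ is within $\frac1{100}$ of the readouts in every coordinate. In particular, $y\in[-1,\frac32]^3$. Proposition 4.3 then gives:

$(\ast)$ At a good $s$, the readouts of each clause $K$ are within $\frac1{50}$ of $F_K$ in the maximum norm.

*The good set is closed.* Let good $s_\nu$ tend to $s$, and fix a clause. Write $Z_a(s_\nu)=U_\nu(a(y_\nu)+e_{\nu,a})V_\nu$. The $y_\nu$ are bounded. The sixteen matrix units, perturbed by at most $\delta\le10^{-3}$, form a uniformly well-conditioned basis of $\mathbb M$. Their images under $S\mapsto U_\nu SV_\nu$ are bounded, so these linear maps are bounded. Their norms are $\|U_\nu\|\|V_\nu\|$.

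After rescaling $U_\nu$ and $V_\nu$ reciprocally, we can thus pass to a limit in all the data. The limit has $\det(UV)\ge0$. Equality is impossible, because some linked pair has an invertible sum at $s$. So the clause is $\frac\delta2$-standard at $s$. The readouts are then continuous at $s$, and $s$ is good.

*The good set extends until a readout reaches $\frac54$.* Suppose that $s$ is good and all readouts are below $\frac54$. By $(\ast)$ they are above $-\frac12$. Nearby configurations are $\delta$-standard with the same $U,V,y$. By Proposition 4.3 they are $\frac\delta2$-standard, so all nearby parameters are good.

The parameter $0$ is good. The parameter $\infty$ is not, because a $\frac\delta2$-standard configuration assigns distinct matrices to distinct matrix units. Hence the maximal initial interval of good parameters is $[0,s_1]$ with $s_1<\infty$, and some readout equals $\frac54$ at $s_1$.

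A point of $F_K$ with a coordinate above $1$ has three equal coordinates. Apply $(\ast)$ to a clause that contains $\beta_*$ and a variable with readout $\frac54$. The readout of $\beta_*$ is then at least $\frac54-\frac2{50}$. Applying $(\ast)$ to the clauses that contain $\beta_*$, all readouts are at least $\frac54-\frac4{50}>1$.

Finally, each cube edge in $F_K$ has a constant coordinate that differs from the excluded vertex. On the diagonal segment, all coordinates are at least $1$. By $(\ast)$, every rounding at a good parameter therefore satisfies every clause. ∎

**Proof of Lemma 4.5.** The graph on the leaves is acyclic, so $\Delta_S=1$ for every set $S$ of leaves. Also $\Delta_{\{0\}}=1$. For nonempty $S$, a Schur complement gives
$$\Delta_{S\cup\{0\}}(B[M])=\det\Big(\mathbb I-\sum M_{a_k}\cdots M_{a_1}\Big), \tag{4}$$
where the sum runs over the directed paths $a_1\to\dots\to a_k$ in $S$, with $k\ge1$. For a linked pair, the sum is $M_a+M_b$, which gives the stated formula.

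Otherwise, let $W=\sum2^{-k}$ over the same paths. Then $W=\frac12$ for one leaf, $W=\frac54$ for an unlinked pair, and $W\ge\frac32$ for larger sets. In each case $|1-W|\ge W/5$. The sum in (4) differs from $W\mathbb I$ by at most
$$W\big((1+2\varepsilon R)^d-1\big)\le W(e^{1/10}-1)<W/5 .$$
So the determinant is nonzero. ∎

We use the following observation twice.

**Lemma A.3.** *Suppose that a simple SCM on the hub and leaves has an acyclic graph on the leaves. Suppose that its matrix involves only $X_0$ and the $X_a$, through real multiples of $\mathbb I$. Then the rows of the leaves can be moved to zero, keeping the SCM simple, by multiplying them by a common continuously varying factor $x\mathbb I+x'J$.*

*Proof.* Put $\zeta=x+\mathrm ix'$. Each $\Delta_I$ equals $|q_I(\zeta)|^4$ for a polynomial $q_I$ with $q_I(0)=1$ and $q_I(1)\ne0$. Join $1$ to $0$ in $\mathbb C$, avoiding the finitely many roots. ∎

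After this motion the graph is acyclic, so the row of the hub can be scaled to zero as well.

**Proof of Proposition 4.6.** (1) For each linked pair $b<a$, allow an additional term $H_{ab}X_b$ in the equation of $X_a$. The determinant of that pair and the hub becomes $\det T_{ab}$, where
$$T_{ab}=\mathbb I-M_a-M_b-H_{ab}M_b .$$
Near the point with all $M_a=\frac12\mathbb I$ and all $H_{ab}=0$, we can use $(M,T)$ as coordinates in place of $(M,H)$. By Lemma 4.5, all other $\Delta_I$ are nonzero on a small product of balls about this point.

Scaling $Z^\sigma$ towards zero in (2) moves $B$ into this product, through simple SCMs, with all $\det T_{ab}>0$. The matrices of positive determinant in a ball about $0$ form a path-connected set. We can therefore move on to $M_a=\frac12\mathbb I$ and $T_{ab}=\lambda\mathbb I$ with $\lambda>0$ small. Every $H_{ab}$ is now a multiple of $\mathbb I$. Lemma A.3 and Proposition 3.5 give a linear realization on the enlarged graph.

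(2) By Proposition 4.4(1), Lemma 4.5 and Lemma A.3, there is a path from $M$ to $0$ on which $\prod_I\Delta_I(B[\,\cdot\,])\ne0$. With Proposition 3.5, this already gives a linear realization on $\mathcal G(\mathcal M_{\varphi,\sigma})$, without any use of the $Y_a$.

To obtain a value-coupled one, apply Lemma 3.4 to this path. It gives $M_a(s)=N_a(s)/(1+s)^n$ with $M_a(0)=M_a$. The functions $\Delta_I(B[M(s)])$ have no zeros on the closed right half-plane $\mathbb H$ and tend to $1$ at infinity. They are thus bounded away from zero on $\mathbb H$. Define the $8\times8$ polynomial matrices
$$L_a(s)=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}\otimes\big(N_a(s)M_a^{-1}-\mathbb I\big),\qquad P_a(s)=(1+s)^n\big(\mathbb I-L_a(s)\big).$$
Since $L_a^2=0$, we have $P_a^{-1}=(1+s)^{-n}(\mathbb I+L_a)$. Thus $P_a(0)=\mathbb I$, the determinant of $P_a$ has no zero in $\mathbb H$, and $P_a^{-1}$ vanishes at infinity. The upper left block of $P_a^{-1}$ is $M_a(s)M_a^{-1}$.

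If the leading coefficient of $P_a$ is singular, let $\Pi$ be the orthogonal projection onto its kernel. Replace $P_a$ by $P_a(\mathbb I+\lambda s\Pi)$ with $\lambda>0$. This does not raise the degree of $P_a$, and it raises the degree of $\det P_a$. After finitely many such steps, the leading coefficient is therefore invertible.

Each step keeps $P_a(0)=\mathbb I$, adds only the root $-1/\lambda$, and changes the inverse by
$$-\frac{\lambda s}{1+\lambda s}\,\Pi P_a(s)^{-1}.$$
This change vanishes at infinity, and tends to zero uniformly on $\mathbb H$ as $\lambda\downarrow0$. So the total change in $P_a^{-1}$ can be made arbitrarily small. For the hub, put $P_0(s)=(1+\lambda_0s)\mathbb I$ with $\lambda_0>0$ small.

Now apply $P_i(D)$ to the left-hand side of the structural equation of each variable $i$, leaving the right-hand side unchanged. This gives an explicit value-coupled SDCM on the same graph, with equilibration $\mathcal M_{\varphi,\sigma}$.

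With the variables outside $I$ fixed, its characteristic determinant is $\prod_{i\in I}\det P_i(s)$ times one further factor. This factor is $1$ if $0\notin I$. Otherwise it is (4), with each $M_a$ replaced by $[P_a(s)^{-1}]_{11}M_a$ and the sum divided by $1+\lambda_0s$. The sum vanishes at infinity, so the factor can be made uniformly close to $\Delta_I(B[M(s)])$ on $\mathbb H$. There are then no characteristic roots in $\mathbb H$, and the SDCM is a realization.

(3) Take the path $B(s)$ from Lemma 3.3, and put
$$Z_a(s):=\varepsilon^{-1}\big(\tfrac12\mathbb I-B_{0a}(s)B_{a0}(s)\big)\in\mathbb M .$$
There is no edge between linked leaves $a,b$. Therefore
$$\Delta_{\{0,a,b\}}(B(s))=\varepsilon^4\det\big(Z_a(s)+Z_b(s)\big).$$
This never vanishes, and $Z(0)=Z^\sigma$, so $Z(s)$ is admissible throughout. All matrices $Z_a(\infty)$ are equal. Let $s_1$ be given by Proposition 4.4(2).

We have $B_{0a}(s)B_{a0}(s)=P_0^{-1}Q_{0a}P_a^{-1}Q_{a0}$. Hence $Z_a=N_a/q_a$ for a polynomial matrix $N_a$, where $q_a=\det P_0\det P_a$ has degree at most $12n$. Since $Z_a$ is bounded at infinity, also $\deg N_a\le12n$. On $[0,s_1]$, the equation $\theta_j=\frac12$ is equivalent to
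$$q_u\operatorname{tr}\big(\operatorname{adj}(N_u)N_{u^j}\big)-2q_{u^j}\det N_u=0 .$$
This polynomial has degree at most $60n$. It is nonzero at $s=0$, where $\theta_j\in\{0,1\}$. So each readout equals $\frac12$ at most $60n$ times.

Between these finitely many parameters, the rounding is constant. At such a parameter, pass from the previous rounding to the next by flipping the differing variables one at a time. Each flipped variable has readout $\frac12$ there. Every intermediate assignment is thus a rounding, and satisfies $\varphi$. The result is a walk from $\sigma$ to $\mathbf 1$ with at most $60n$ flips of each variable. ∎

### A.4 The main theorems

**Proof of Theorem 3.7.** We encode the classical Chinese rings puzzle. Each of $m$ rings is on or off. Ring $1$ may always be switched. Ring $i\ge2$ may be switched when ring $i-1$ is on and all earlier rings are off.

Every state has at most two legal moves. The state with all rings off and the state with only ring $m$ on each have one. The reflected Gray code joins these two states by legal moves through all $2^m$ states, switching ring $1$ at every other step. Hence this path is the whole state graph, and going from one end to the other switches ring $1$ at least $2^{m-1}$ times.

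Take Boolean variables $p_i,q_i,z_i$ and the following clauses, omitting those with an index below $1$:
$$q_i\Rightarrow p_i,\qquad z_i\Rightarrow\neg p_i,\qquad z_i\Rightarrow z_{i-1},$$
$$(p_i\wedge\neg q_i)\Rightarrow q_{i-1},\qquad(p_i\wedge\neg q_i)\Rightarrow z_{i-2}.$$
Call ring $i$ off, moving or on when $(p_i,q_i)$ is $(0,0)$, $(1,0)$ or $(1,1)$, respectively. If ring $i$ is moving, then ring $i-1$ is on and all earlier rings are off. So at most one ring is moving at a time, and every walk induces a sequence of legal moves.

Conversely, a legal move of ring $i$ can be made by setting $z_1,\dots,z_{i-2}$ in this order, switching the ring in two flips, and clearing those variables in reverse order.

Start from the all-zero assignment, and let the target have only $p_m=q_m=1$. A walk exists, and every walk flips $p_1$ at least $2^{m-1}$ times. The normalized formula has $O(m)$ clauses, so its SCM has $O(m)$ variables. Proposition 4.6(2) gives the realization. Proposition 4.6(3) gives $60n\ge2^{m-1}$ for every local realization of order $n$. ∎

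**Proof of Theorem 3.8.** For the formula $(\beta_1\vee\neg\beta_2)\wedge(\neg\beta_1\vee\beta_2)$, no walk joins $(0,0)$ to $(1,1)$. Normalize this instance and apply parts (1) and (3) of Proposition 4.6. ∎

**Proof of Theorem 3.9.** By Proposition 4.6, the SCM $\mathcal M_{\varphi,\sigma}$ always has a realization, and each of the two questions has a positive answer exactly when a walk joins $\sigma$ to $\mathbf 1$. This is a polynomial-time reduction from the PSPACE-complete problem of [10].

For the upper bound, we use the roadmap algorithm [2, Chapter 16]. For a subset of $\mathbb R^N$ defined by sign conditions on $k$ polynomials of degree at most $h\geq2$, it decides whether two rational points lie in the same component. Its running time is $(kh)^{N^{O(1)}}$ times a polynomial in the bit size. For $\mathcal S(G)$, we have $k\le2^{|\mathcal I|}$, while $h$ and $N$ are polynomial in the size of $B$. Proposition 3.5 completes the proof. ∎

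The coordinates $Y_a$ were used only to make the realization in Proposition 4.6(2) value-coupled. Deleting them proves the remark about $\mathbb R^4$ at the end of Section 3.
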